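# Physical Consistency Implies Controllability for an Orthogonal Seven-Joint Space Manipulator with an Unactuated Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers a satellite that has lost all base actuation and whose arm holds an unknown rigid object. The arm has seven revolute joints, consecutive axes meet at right angles, and the upper arm and forearm have nonzero length. No external forces or torques act. It is proved that joint motion controls the base attitude and all joint angles for *every* physically consistent choice of inertial parameters. An estimator that preserves physical consistency therefore never produces an uncontrollable model. This yields an indirect adaptive controller for unknown inertias and unknown positive joint efficiencies, without parameter bounds or excitation assumptions. With exact measurements it updates its model at most 65 times. It keeps attitude and joints inside any prescribed tube that contains their initial values, if torques are unconstrained, and it performs any rest-to-rest maneuver under any positive torque limit. A version with commanded joint rates and zero momentum tolerates measurement noise.

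## I. Introduction

A Space Manipulator System (SMS) often has to move an object of unknown inertia with degraded actuators. Giordano, Cenedese and Serrani [1] address this with an indirect adaptive controller. They use the natural adaptation law of [2] to keep the inertial estimates physically consistent [3], so that the estimated inertia matrix can always be inverted. Their design requires every actuator, including those of the base, to retain a positive efficiency.

If the base actuators fail completely, invertibility is no longer enough. The attitude can then be steered only through the arm, and the estimated model must be *controllable*. The possible loss of this property is a classical obstacle in indirect adaptive control [4]. Adaptive schemes for free-floating systems, such as [5], typically control the arm or the end effector and leave the attitude free.

Reorientation by internal motion has a long history when the model is known. It is described by a connection on the space of shapes, studied for systems of particles in [6] and for the falling cat in [7]. Planar chains are treated in [8], particular linked bodies in [9], and space robots in [10]. Controllability conditions and maneuvers for articulated spacecraft are given in [11], and a recent planner appears in [12]. To the best of available knowledge, for a spatial arm the rank condition has had to be checked for the parameters at hand. By analyticity, one successful check covers almost all parameters. That does not suffice for adaptation: real links are highly symmetric, the payload is arbitrary, and nothing keeps an estimator away from an exceptional set.

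This paper proves that the exceptional set is empty for the seven-joint arms of Assumption 1 below, which include the arm of [1]. The proof sends one joint angle to complex infinity, where the curvature of the connection splits into two independent directions. Positivity of the mass distribution prevents either from vanishing. Complex boundary configurations are a known tool in linkage kinematics [13], and are applied here to the momentum constraint.

The adaptive design combines this theorem with established ideas: Bregman projection [14], control based on models consistent with the data [15], and identification from angular momentum [16].

Section II states the assumptions and Section III the model. Controllability is proved in Section IV, and the adaptive controller is analyzed in Section V. Section VI discusses the scope of the results, and Section VII concludes.

## II. Assumptions and Notation

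### A. System and Environmental Assumptions

The SMS is a chain of rigid bodies $0,\dots,7$, free of external forces and torques. Body 0 is the base, with any failed reaction wheels locked. Body 7 includes the grasped object. Revolute joint $j$ connects bodies $j-1$ and $j$, and has angle $q_j$ and unit axis $b_j$. Joint limits and collisions are not modeled.

**Assumption 1.** For $j=1,\dots,6$, axes $j$ and $j+1$ meet at a right angle at a point $O_j$. Moreover, $O_2\ne O_3$ and $O_4\ne O_5$.

The assumption is unchanged when the chain is read backwards.

The vector $\theta\in\mathbb R^{80}$ collects the pseudo-inertia matrices
$$\mathbf P_l=\int_{\text{body }l}\begin{bmatrix}x\\1\end{bmatrix}\begin{bmatrix}x\\1\end{bmatrix}^{T}dm,$$
each written in its own body frame. It is *physically consistent* if every $\mathbf P_l$ is positive definite [3]. Equivalently, $\int f^2dm>0$ on each body for every nonzero real affine function $f$. These parameters form an open convex cone $\mathcal M$.

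### B. Notation

The total mass is $m$, and integrals are taken with respect to mass unless stated otherwise. For functions on the union of the bodies, let
$$\langle f,f'\rangle=\int ff'-\frac1m\int f\int f' .$$
This form, and the dot and cross products, are extended to complex arguments *bilinearly*, without conjugation. Expressions such as $\langle x\times x'\rangle$ are formed componentwise.

The base attitude is $R$, its body-frame angular velocity is $\omega$, and $\partial_j=\partial/\partial q_j$. The configuration $g=(R,q)$ lies in $Q=SO(3)\times\mathbb T^7$, which carries the standard bi-invariant distance. The base position is not a control objective, since the center of mass moves uniformly.

## III. System Dynamics

### A. Dynamics without Base Actuation

Let $v\in\mathbb R^{13}$ collect the base and joint velocities. Setting the base efficiencies to zero in the model of [1] gives
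$$M(q,\theta)\dot v+C(q,v,\theta)v=\begin{bmatrix}0\\ \operatorname{diag}(\lambda)u\end{bmatrix},\tag{1}$$
where $u\in\mathbb R^7$ is the commanded torque and $\lambda_j>0$ are the joint efficiencies. Equation (1) is linear and homogeneous in $\pi=(\theta,\lambda)\in\mathbb R^{87}$.

Its first six rows express conservation of momentum. Let $x$ be the position of a material point in the base frame, and let $\mu$ be the angular momentum about the center of mass. Then
$$I\omega+\sum_jh_j\dot q_j=R^T\mu,\qquad I\omega:=\langle x\times(\omega\times x)\rangle,\quad h_j:=\langle x\times\partial_jx\rangle .\tag{2}$$
With $\omega_j=-I^{-1}h_j$, this reads
$$\dot g=X_0+\sum_{j=1}^7X_j\dot q_j,\qquad X_j=(R[\omega_j]_\times,\partial_j),\quad X_0=(R[I^{-1}R^T\mu]_\times,0).\tag{3}$$
The *rank condition* is said to hold if $X_1,\dots,X_7$ and their iterated Lie brackets span the tangent space at every point of $Q$. By Chow's theorem [17], any two points of a connected open subset of $Q$ can then be joined inside that subset by flows of $X_1,\dots,X_7$.

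### B. Geometry of the Momentum Constraint

Let $\delta_jx=\partial_jx+\omega_j\times x$, which is characterized by $\langle x\times\delta_jx\rangle=0$. Define the curvature vectors
$$\Omega_{ij}=\langle\delta_ix\times\delta_jx\rangle .$$
They may be computed in any frame that depends on $q$, because a change of frame only rotates them. The bracket $[X_i,X_j]$ is *vertical*, meaning that it leaves $q$ fixed. Its angular velocity is
$$F_{ij}=\partial_i\omega_j-\partial_j\omega_i+\omega_i\times\omega_j=-2I^{-1}\Omega_{ij}.\tag{4}$$
The last equality follows by applying $X_i$ to $\langle Rx\times X_j(Rx)\rangle=0$ and antisymmetrizing.

**Proposition 1.** *The rank condition holds if two vertical iterated brackets are linearly independent at one joint configuration.*

*Proof.* All brackets are invariant under rotations of inertial space. The bracket of two invariant vertical fields is given by the cross product of their angular velocities. The rank is therefore full on the whole fiber over that configuration. Every orbit of $X_1,\dots,X_7$ meets this fiber. For analytic fields the rank is constant along each orbit, by the Nagano–Sussmann theorem [17]. ∎

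In particular, it suffices to find such brackets after locking some joints.

A *rotor* of a joint is the set of all bodies on one side of it. It is a *wheel* if, in every configuration, its mass moments of order at most two are invariant under rotation about the joint axis. Part (a) below is the classical two-wheel case [18].

**Proposition 2.** *The rank condition holds if, possibly after locking some joints at an end of the chain, either*

*(a) both end bodies are wheels and at least two joints remain, or*

*(b) an end body is a wheel, and together with its neighbor it forms a wheel for the next joint.*

*Proof.* Let joint 1 carry an end wheel, and use the frame of a body outside both wheels. No $\omega_j$ depends on $q_1$. Hence $[X_1,[X_j,X_1]]$ has angular velocity $\omega_1\times F_{j1}$, and it suffices to find $F_{j1}$ not parallel to $\omega_1$. A wheel with axial moment of inertia $\gamma_j$ has $h_j=\pm\gamma_jb_j$.

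(a) Lock the intermediate joints with the two wheel axes $b_1,b_j$ not parallel. Then $\omega_1,\omega_j$ are constant and independent, and $F_{j1}=\omega_j\times\omega_1$.

(b) Lock all joints except 1 and 2. Then $I$ and $\omega_2$ are constant, while $b_1$ turns once in the plane $b_2^\perp$ as $q_2$ turns once. Suppose that $F_{21}$ is always parallel to $\omega_1$. Then $e=\omega_1/|\omega_1|$ satisfies $\partial_2e=-\omega_2\times e$.

The vector $e$ is $2\pi$-periodic and sweeps the great circle with normal $Ib_2$. Thus $\omega_2\parallel Ib_2$ and $|\omega_2|\ge1$. Since also $\omega_2\parallel I^{-1}b_2$, the axis $b_2$ is an eigenvector of $I$. This gives $|\omega_2|=\gamma_2/(b_2^TIb_2)<1$, a contradiction. ∎

## IV. Controllability of Every Consistent Model

**Theorem 1.** *Under Assumption 1, the rank condition holds for every $\theta\in\mathcal M$.*

### A. Moments about a Joint

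Fix a joint $k$, put $a=b_k$, and place the origin on its axis. Let $y=a\cdot x$. Side $+$ consists of the bodies $l\ge k$, and side $-$ of the others.

On side $+$ let $Z=x_1+ix_2$, in a frame of body $k$ with third axis $a$. On side $-$ let $Z=x_1-ix_2$, in the corresponding frame of body $k-1$. On each side, $Z=n\cdot x$ with $n\cdot n=n\cdot a=0$. Let $Z_\pm$ equal $Z$ on side $\pm$ and zero elsewhere, and set
$$c_\pm=\int Z_\pm,\qquad s_\pm=\int Z_\pm^2,\qquad N_\pm=\int yZ_\pm,$$
$$G=\langle Z_+,Z_+\rangle\langle Z_-,Z_-\rangle-\langle Z_+,Z_-\rangle^2=s_+s_--\frac{c_+^2s_-+c_-^2s_+}{m}.\tag{5}$$
The moments of a side depend only on the joint angles within that side.

Where $G\ne0$, there is a unique function
$$\tilde y=y-t_0-t_+Z_+-t_-Z_-\qquad\text{with}\qquad\int\tilde y=\int\tilde yZ_+=\int\tilde yZ_-=0 .$$
For $j\ne k$ define
$$J_j=\int\tilde y\,\partial_jZ .$$
The product $GJ_j$ is a trigonometric polynomial. Identities therefore extend to complex angles. Also, finitely many such quantities that are not identically zero are simultaneously nonzero at some real configuration.

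The dependence on a single angle $q_j$ is needed repeatedly. On the rotor of joint $j$ that lies away from joint $k$, take orthonormal body coordinates $(\chi,f,\psi)$. Their origin $o$ is on axis $j$, the coordinate $\chi$ runs along that axis, and $\psi$ is chosen with $\int\psi=0$. Then
$$Z=Z(o)+n_\chi\chi+n_ff+n_\psi\psi,\qquad\partial_jZ=n_\psi f-n_f\psi .$$
Here $n_\chi$ vanishes only when $b_j\parallel a$, which is not the case for generic angles. If $n_\chi\ne0$ and $q_j$ ranges over $\mathbb C$, then $(n_f,n_\psi)$ ranges over the conic $n_f^2+n_\psi^2=-n_\chi^2$. The moments of the side are
$$\begin{aligned}c&=c_0+n_f\textstyle\int f,\\ s&=s_0+2n_f\Big(Z(o)\textstyle\int f+n_\chi\int\chi f\Big)+2n_\psi\Big(n_\chi\int\chi\psi+n_f\int f\psi\Big)+n_f^2\int(f^2-\psi^2).\end{aligned}\tag{6}$$
The integrals are over the rotor, and $c_0,s_0$ do not depend on $q_j$. The functions $1,n_f,n_\psi,n_f^2,n_fn_\psi$ are linearly independent on the conic. This proves the following fact, also for signed mass distributions.

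**(W)** *If $c$ and $s$ do not depend on $q_j$, then this rotor of joint $j$ is a wheel.*

### B. Curvature at Complex Infinity

A chain is called *concentric* if all its axes and the centers of mass of all its bodies share one point, which is taken as the origin. For such a chain define $\kappa_\pm=\int|Z_\pm|^2+N_\pm^2/s_\pm$.

**Proposition 3.** *Suppose that at some real configuration $G\ne0$ and $J_iJ_j\ne0$ for some $i<k<j$. Suppose also that, at this configuration, either*

*(a) $c_+c_-\ne0$, or*

*(b) the chain is concentric and $\kappa_+\kappa_-(\kappa_++\kappa_-)\ne0$.*

*Then the rank condition holds.*

*Proof.* Fix all angles except $q_k$. Use the *middle frame*, in which side $\pm$ is turned by $\pm q_k/2$. With $\rho=e^{iq_k/2}$ and $z=\rho^{-2}$, the coordinates in this frame are
$$x_1\pm ix_2=\rho\,\xi_\pm,\qquad\xi_\pm=Z_\pm+z\bar Z_\mp .$$
Write a variation of $x_1\pm ix_2$ as $\rho\,\delta\xi_\pm$. A joint motion combined with an infinitesimal rotation has the form
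$$\delta y=y'+\alpha_+\xi_++\alpha_-\xi_-,\qquad\delta\xi_\pm=\xi'_\pm-2z\alpha_\mp y\pm\varphi\,\xi_\pm .$$
For a joint $l\neq k$, the primes denote $\partial_l$. For joint $k$, use the constant multiple $\rho\,\partial/\partial\rho$ of $\partial_k$, which gives $y'=0$ and $\xi_\pm'=Z_\pm-z\bar Z_\mp$. The condition $\langle x\times\delta x\rangle=0$ becomes
$$\langle y,\delta\xi_\pm\rangle=\langle\xi_\pm,\delta y\rangle,\qquad\langle\xi_-,\delta\xi_+\rangle=\langle\xi_+,\delta\xi_-\rangle .\tag{7}$$
This is a linear system for $(\alpha_+,\alpha_-,\varphi)$, with coefficients polynomial in $z$.

In case (a) it is nonsingular at $z=0$. The last equation determines $\varphi$, because $\langle Z_+,Z_-\rangle=-c_+c_-/m\ne0$. The first two then determine $\alpha_\pm$, because $G\ne0$. For joint $k$, the solution is $\varphi=0$ and $\alpha_\pm=t_\pm$.

In case (b), all functions involved have zero mean, so those supported on opposite sides are orthogonal. The last equation is therefore divisible by $z$. After division, the determinant at $z=0$ is a nonzero multiple of $s_+s_-(\kappa_++\kappa_-)$. For joint $k$, the equations reduce to
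$$\alpha_\pm=(1\pm\varphi)t_\pm,\qquad(1+\varphi)\kappa_+=(1-\varphi)\kappa_- .$$

In both cases the solutions are rational in $z$ and regular at $z=0$. There, joint $k$ has
$$\delta_k\xi_\pm=(1\pm\varphi)Z_\pm,\qquad\delta_ky=(1+\varphi)t_+Z_++(1-\varphi)t_-Z_-,\qquad1\pm\varphi\ne0 .$$

Up to nonzero factors, two components of $\Omega_{kl}$ are
$$\Omega^\pm_{kl}=\langle\delta_ky,\delta_l\xi_\pm\rangle-\langle\delta_ly,\delta_k\xi_\pm\rangle .$$
At $z=0$, equation (7) for joint $l$ turns this into $-(1\pm\varphi)\langle\tilde y,\delta_l\xi_\pm\rangle$. Moreover, $\delta_l\xi_\pm$ differs from $\partial_lZ_\pm$ by a multiple of $Z_\pm$. Hence
$$(\Omega_{kj}^+,\Omega_{kj}^-)=\big(-(1+\varphi)J_j,\;0\big),\qquad(\Omega_{ki}^+,\Omega_{ki}^-)=\big(0,\;-(1-\varphi)J_i\big).$$
The determinant of these two pairs is rational in $z$ and nonzero at $z=0$. It is therefore nonzero at some point with $|z|=1$, which corresponds to a real $q_k$. Equation (4) and Proposition 1 complete the proof. ∎

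### C. The Role of Physical Consistency

**Proposition 4.** *Let $\theta\in\mathcal M$ and $G\not\equiv0$. If a side contains at least three joints, then $J_j\not\equiv0$ for some joint $j$ of that side.*

*Proof.* Consider side $+$, and write $c,s,t$ for $c_+,s_+,t_+$. Lock all joints except $k+1,k+2,k+3$, in such a way that $G\not\equiv0$ still holds. Call the three moving bodies $\mathcal B_1,\mathcal B_2,\mathcal B_3$. Suppose that $J_j\equiv0$ for all three joints.

Put $A=\langle Z_-,Z_-\rangle$ and $B=s_-/m$. These constants are not both zero. Equation (5), and elimination of $t_-$ from $\int\tilde y=\int\tilde yZ_-=0$, give
$$G=As-Bc^2,\qquad At_0+Btc=B\int y+\text{const}.\tag{8}$$

Choose $q_{k+1}$ so that $b_{k+2}\perp a$. There are two values of $q_{k+2}$, a half-turn apart, for which $b_{k+3}\parallel b_{k+1}$. Letting $q_{k+3}$ vary gives two circles of configurations. On both circles the three axes lie in one plane normal to $a$, which is taken as $y=0$.

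*Step 1: $G$ does not vanish identically on either circle.* Suppose that it does on one of them, and apply (6) to $\mathcal B_3$.

First let $A\ne0$. Then $\int\chi\psi=\int f\psi=0$, and the constant coefficient of $n_f^2$ in $G$ is zero. Hence $G=G_0+G_1n_f$ for all values of the first two angles, with $G_0,G_1$ independent of the third.

Take any values of the first two angles with $n_\chi\ne0$. Consider the two complex values of the third at which $n_\psi=0$ and $n_f=\pm in_\chi$. There, $a\cdot n=0$ and $a\cdot a=1$ force the component $a_\psi$ to be $\pm1$. If $G$ were nonzero at either value, then
$$J_{k+3}=-n_f\int\tilde y\psi=-n_fa_\psi\int\psi^2\ne0 .$$
So $G$ vanishes at both values. Thus $G_0=G_1=0$, contradicting $G\not\equiv0$.

Now let $A=0$. Then $c$ vanishes on the circle, so $\int f=0$. In every configuration, $c$ and $\int y$ are now independent of $q_{k+3}$. By (8), so is $t$. Take the first two angles with $c\,n_\chi\ne0$. The mean of $J_{k+3}=\int y\,\partial_{k+3}Z-\tfrac t2\partial_{k+3}s$ over $q_{k+3}$ is
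$$\tfrac12\,(a\times n)\cdot b_{k+3}\int(f^2+\psi^2).$$
This is nonzero because $a\times n=-in$, again a contradiction.

*Step 2: the two circles are incompatible.* On either circle, $\partial_jZ$ is a nonzero constant multiple of $y$ on the rotor of joint $j$. The three equations $J_j=0$ therefore give $\int_{\mathcal B_l}\tilde y\,y=0$ for $l=1,2,3$. Outside the finitely many zeros of $G$, this says
$$t_0p_l^0+t\,p_l^1=1,\qquad p_l=(p_l^0,p_l^1):=\frac{\big(\int_{\mathcal B_l}y,\ \int_{\mathcal B_l}yZ\big)}{\int_{\mathcal B_l}y^2}.\tag{9}$$
The denominators are positive by physical consistency, and $p_1,p_2$ are constant on each circle.

If $p_1\ne p_2$ on a circle, then (9) forces them to be linearly independent, so $t_0$ and $t$ are constant there. Both $\int_{\mathcal B_3}y$ and $\int_{\mathcal B_3}yZ$ have zero mean over the circle, whereas $\int_{\mathcal B_3}y^2>0$. This contradicts (9) for $l=3$. Hence $p_1=p_2$ on both circles.

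Since $p_1$ is the same on both circles, $p_2$ is invariant under a half-turn of $\mathcal B_2$. A half-turn about a line in the plane $y=0$ reverses $y$ and reflects $Z$ in that line. An invariant pair therefore has $p^0=0$, and its $p^1$, viewed as a plane vector, is perpendicular to the line. Thus
$$p_2^0=0,\qquad p_2^1\perp b_{k+2},\qquad t\,p_2^1=1 .$$
In particular, $t$ is constant.

If $A\ne0$, then (8) shows that $t_0$ is bounded on the circle. If $A=0$, then $tc-\int y$ is constant. The first harmonics of $c$ and $\int y$ are linearly independent unless the center of mass of $\mathcal B_3$ is on its axis, so in this case $p_3^0\equiv0$.

In either case, let the angle in (9) approach each of two opposite zeros of $p_3^0$. This gives $p_3^1=1/t=p_2^1$ at both. By the half-turn argument, $p_2^1\perp b_{k+3}$. But $b_{k+2}$ and $b_{k+3}$ span the plane. Hence $p_2^1=0$, contradicting $t\,p_2^1=1$. ∎

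### D. Proof of Theorem 1

Take $k=4$, so that each side contains three joints. There are three cases.

**Case 1: none of $c_+,c_-,G$ vanishes identically.** Apply Proposition 4 to both sides, and then Proposition 3(a).

**Case 2: $c_+\equiv0$ or $c_-\equiv0$.** By symmetry, let $c_-\equiv0$. Lock joints 5 to 7, and call the resulting last body 4.

The center of mass of bodies $0,\dots,3$ stays on axis 4. Turning a joint $j\le3$ moves it on a circle, which must therefore be a point. Hence, for each $j\le4$, the center of mass $\bar x_j$ of bodies $0,\dots,j-1$ lies on axis $j$. By induction, it is fixed in bodies $j-1$ and $j$.

Let $\Sigma_l\succ0$ be the central second-moment tensor of body $l$ with the mass of all preceding bodies attached at $\bar x_l$. Consider functions $f,f'$ that are affine on each body and agree along each joint axis. Repeated use of König's decomposition gives
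$$\langle f,f'\rangle=\sum_l(\nabla_lf)^T\Sigma_l\nabla_lf' ,$$
where $\nabla_l$ is the gradient on body $l$. Thus $I$ and the $h_j$ are those of a physically consistent concentric chain with the same axis directions. The chain may therefore be assumed concentric.

If bodies $\{0,1\}$ or bodies $\{3,4\}$ form a wheel, then (W) and Proposition 2(b) apply. If bodies 0 and 4 are both wheels, Proposition 2(a) applies. Otherwise, after reversing the chain if necessary, body 0 is not a wheel, and joint 4 can be locked so that $\{3,4\}$ is not a wheel. Now take $k=2$. Each side consists of a fixed link and a rotor that is not a wheel and whose axis is normal to $a$.

Consider either side. After multiplying $Z$ by a unit constant, $Z=\chi+iw$ on the rotor, and the pair $(w,y)$ turns with the rotor angle. Write $\Gamma_{wy}=\int wy$ over the rotor, and similarly for the other moments. With constants $s_0,N_0$ and $\gamma_0>0$,
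$$s=s_0+2i\Gamma_{\chi w}-\Gamma_{ww},\qquad N=N_0+\Gamma_{\chi y}+i\Gamma_{wy},\qquad\kappa=\gamma_0+\Gamma_{ww}+N^2/s .$$
The vector $(\Gamma_{\chi w},\Gamma_{\chi y})$ rotates with the angle, so it is odd under a half-turn. The remaining moments are even. By (W), $s\not\equiv0$.

*First, $J\not\equiv0$.* Otherwise $s\Gamma_{yy}=N(\Gamma_{\chi y}+i\Gamma_{wy})$, whose odd part is
$$2i\Gamma_{\chi w}\Gamma_{yy}=\Gamma_{\chi y}(N_0+2i\Gamma_{wy}).$$
Evaluating this where $\Gamma_{\chi y}=0$ shows that the rotating vector is zero. At the principal positions, where $\Gamma_{wy}=0$, the identity then gives $\Gamma_{ww}=s_0$. The two transverse principal moments are thus equal. The rotor is a wheel, a contradiction.

*Second, if $\kappa$ is constant, then $\kappa>0$.* With $K=\kappa-\gamma_0$ one has $N^2=(K-\Gamma_{ww})s$, whose odd part gives
$$\Gamma_{\chi y}(N_0+i\Gamma_{wy})=i\Gamma_{\chi w}(K-\Gamma_{ww}).$$
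If the rotating vector is nonzero, evaluating where $\Gamma_{\chi y}=0$ gives $K=\Gamma_{ww}>0$.

If it is zero, the two transverse principal moments differ. Reflecting the angle about a principal position reverses $\Gamma_{wy}$ and preserves $\Gamma_{ww}$, so $N_0=0$. Then $(K-\Gamma_{ww})(s_0-\Gamma_{ww})=0$ for both principal moments. Hence $K$ equals one of them and is positive.

Since $\kappa_+$ and $\kappa_-$ depend on different angles, none of $\kappa_+$, $\kappa_-$ and $\kappa_++\kappa_-$ vanishes identically. Proposition 3(b) applies.

**Case 3: $c_\pm\not\equiv0$ and $G\equiv0$.** This case is reduced to two point masses and an isotropic remainder, for which the curvature is computed directly.

*Step 1: extraction of two point masses.* By (5), the ratios $\nu_\pm=s_\pm/c_\pm^2$ satisfy
$$(\nu_+-1/m)(\nu_--1/m)=1/m^2.\tag{10}$$
They depend on different angles, so both are constant.

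If $c_+$ depends on neither $q_6$ nor $q_7$, then (W) and Proposition 2(b) finish the proof. Otherwise let $j\in\{6,7\}$ be the last joint on which $c_+$ depends. If $j=6$, then body 7 is a wheel by (W). In either case, the rotor of joint $j$ has constant moments in body $j$, with $\int f\ne0$. Slide $o$ along the axis so that $\int\chi f=0$.

Comparing coefficients in $s_+=\nu_+c_+^2$ by means of (6) gives
$$\int(f^2-\psi^2)=\nu_+\Big(\int f\Big)^2,\qquad Z(o)=\nu_+c_0 .$$
Thus $\nu_+$ is real. It is nonzero, because the mean of $Z(o)$ over $q_5,q_6$ is $Z(O_5)$, and $Z(O_5)\neq0$ since $O_5\ne O_4$.

Put $m_+=1/\nu_+$, and let $x_+$ be the point of body $j$ with coordinates $(0,\nu_+\int f,0)$. It lies off axis $j$, and
$$c_+=m_+Z(x_+),\qquad s_+=m_+Z(x_+)^2 .$$
Side $-$ gives $m_-$ and $x_-$ in the same way. By (10), $m_++m_-=m$.

Subtract the masses $m_\pm$ at $x_\pm$, and call the remaining signed distribution $\mathcal N$. It has zero total mass, and its moments $c_\pm,s_\pm$ vanish identically. By (W), its rotors at joints $1,2,3,5,6,7$ are wheels.

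The axial moments $\gamma_1,\gamma_7$ of its two end wheels are positive. Indeed, either the end body was left unchanged, or mass was removed only in the plane $\psi=0$. In the latter case the axial moment is $2\int\psi^2dm>0$.

*Step 2: $\mathcal N$ may be assumed isotropic.* Take $k=5$. The part of $\mathcal N$ on the new side $+$ is a wheel about axis 5. Hence again $c_+=m_+Z(x_+)$ and $s_+=m_+Z(x_+)^2$. Neither $c_+$ nor $c_-$ vanishes identically, because each of $x_\pm$ can be moved on a proper circle without changing the moments of $\mathcal N$.

Suppose that $G\not\equiv0$ for $k=5$. Proposition 4 applies to side $-$. On side $+$, the relation $\int\tilde yZ_+=0$ gives $\tilde y(x_+)=0$. Only the end wheel then contributes to $J_7$, and
$$J_7=\tfrac12\gamma_7\,(a\times n)\cdot b_7\not\equiv0 .$$
Proposition 3(a) finishes the proof.

Suppose instead that $G\equiv0$ for $k=5$. Then $m_-s_-=c_-^2$. Let $c',s'$ be the contributions of $\mathcal N$ to $c_-,s_-$. They depend only on $q_4$ and satisfy
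$$2m_-Z(x_-)c'+c'^2=m_-s' .$$
For each $q_4$, the function $Z(x_-)$ is nonconstant. Therefore $c'=s'=0$. The same argument applies to $k=3$.

It may thus be assumed that $\int_{\mathcal N}n\cdot x=\int_{\mathcal N}(n\cdot x)^2=0$ for each of the axes 3, 4 and 5. The first moment of $\mathcal N$ does not depend on the origin and is parallel to both $b_4$ and $b_5$, so it is zero.

The second-moment tensor $T$ of $\mathcal N$ is then independent of the origin. Its restriction to each of the planes $b_3^\perp,b_4^\perp,b_5^\perp$ is scalar. By interlacing, each scalar is the middle eigenvalue of $T$. A nonzero quadratic form vanishes on at most two planes, and these three planes are distinct for generic $q_4$. Hence $T$ is scalar in every configuration.

Return to $k=4$. The two sides of $\mathcal N$ have constant second-moment tensors in their own frames. Their sum is scalar and has constant trace. They must therefore have the form
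$$T_\pm=\tfrac12\sigma_\pm\,\mathrm{Id}\pm\beta aa^T .$$
Put $\sigma=\sigma_++\sigma_-$ and $r=(m_+m_-/m)^{1/2}(x_+-x_-)$, where the square root may be imaginary. Then $I=(\sigma+r\cdot r)\mathrm{Id}-rr^T$, so $\sigma>0$.

*Step 3: the curvature.* Work in the middle frame. For a motion $\delta x=\partial_lx+\omega\times x$, the angular momentum of $\mathcal N$ is $\Lambda=\sigma\omega+\vartheta_l$, where
$$\vartheta_1=-\gamma_1b_1,\qquad\vartheta_4=\tfrac12(\sigma_+-\sigma_-)a,\qquad\vartheta_7=\gamma_7b_7 .$$
Zero total momentum means $r\times\delta r+\Lambda=0$. Splitting vectors along and normal to $r$ gives
$$\omega_\parallel=-\frac{\vartheta_\parallel}{\sigma},\qquad\omega_\perp=-\frac{r\times\partial_lr+\vartheta_\perp}{r\cdot r+\sigma},\qquad\delta r=\frac{(r\cdot\partial_lr)\,r+r\times\Lambda}{r\cdot r}.\tag{11}$$

Fix generic values of the other angles and let $\rho=e^{iq_4/2}\to\infty$. Then $r=\rho r_0+O(1)$, with $r_0\perp a$. The number $r_0\cdot r_0$ is a nonzero multiple of $Z(x_+)Z(x_-)$, and so is nonzero. Put $e_1=r_0/\sqrt{r_0\cdot r_0}$ and $e_2=a\times e_1$.

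For joint 4, one has $\partial_4r=\tfrac i2r+O(1)$. Equation (11) gives $\omega=O(\rho^{-1})$ and $\delta r=\tfrac i2r+O(\rho^{-1})$. The two sides have angular velocities $\eta_\pm=\pm a/2+\omega$.

Let primes refer to joint 7, with the upper signs, or to joint 1, with the lower signs. Since $b_7$ and $b_1$ are not parallel to $a$, there are constants $\zeta_\pm\ne0$ such that, up to $O(1)$,
$$\vartheta'=\rho\zeta_\pm(e_1\mp ie_2),\qquad\omega'=-\rho\zeta_\pm e_1/\sigma,\qquad\Lambda'=\mp i\rho\zeta_\pm e_2 .$$
The point masses contribute $2\,\delta r\times\delta'r=-i\Lambda'+O(1)$ to $2\Omega$.

To find the contribution of $\mathcal N$, use $\int(\eta\times x)\times(\omega'\times x)=T_\pm(\eta\times\omega')$ on each side. The terms in $\beta$ cancel, because $\eta_+-\eta_-=a$. Together with the spin of the end wheel, $\mathcal N$ contributes
$$\sigma_+\eta_+\times\omega'+\sigma_-\eta_-\times\omega'+\eta_\pm\times\vartheta'$$
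to $2\Omega$. With $d=(\sigma_+-\sigma_-)/\sigma$, the totals are
$$4\Omega_{47}=\rho\zeta_+\big[ie_1-(d+1)e_2\big]+O(1),\qquad4\Omega_{41}=\rho\zeta_-\big[ie_1-(d-1)e_2\big]+O(1).$$
These vectors are independent for large $\rho$. They are rational in $\rho$, so they are also independent for some real $q_4$. Proposition 1 completes the proof of Theorem 1. ∎

## V. Indirect Adaptive Controller

Assumption 1 holds throughout this section. By Theorem 1, the estimator needs no constraint other than physical consistency and positivity of the efficiencies.

### A. Parameter Estimator

On the cone $\mathcal K=\mathcal M\times\mathbb R_{>0}^7$, let $\mathcal D$ be the Bregman divergence of
$$-\sum_l\log\det\mathbf P_l-\sum_j\log\lambda_j .$$
Its inertial part is the divergence of [2]. In either argument, its sublevel sets are compact subsets of $\mathcal K$.

Define the matrix $E(t)$ by
$$E(t)\pi'=\big[M(q,\theta')v\big]_0^t-\int_0^t\left(\big(\dot M(q,\theta')-C(q,v,\theta')\big)v+\begin{bmatrix}0\\ \operatorname{diag}(\lambda')u\end{bmatrix}\right)ds .$$
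It is computed from $q$, $v$ and $u$, without accelerations. The subspace
$$L(t)=\ker\int_0^tE^TE\,ds$$
consists of the parameters for which the recorded motion satisfies (1). It contains the true $\pi$.

The initial estimate is any point of $\mathcal K$. An *update* at time $t$ replaces $\hat\pi$ by
$$\operatorname*{arg\,min}_{\pi'\in L(t)\cap\mathcal K}\mathcal D(\pi'\|\hat\pi).\tag{12}$$
The minimizer exists and is unique, by compactness of the sublevel sets and strict convexity.

### B. Adaptive Controller

Two tasks are considered.

* **Tracking.** Given a continuous reference $g_r(t)$ and a continuous tolerance $\varepsilon(t)>0$, remain in the tube $\operatorname{dist}(g,g_r(t))<\varepsilon(t)$. The tolerance may tend to zero.
* **Transfer.** Given $g_d\in Q$ and $\bar u>0$, come to rest at $g_d$ in finite time, with $|u_j|\le\bar u$.

The first part of the next proposition uses the classical approximation of curves by fast motions [19].

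**Proposition 5.** *For every model $\hat\pi\in\mathcal K$, tracking is achievable from every state whose configuration is in the tube, by a piecewise continuous and locally bounded input. Transfer is achievable from every state with zero momentum.*

*Proof.* By inverse dynamics, every $C^1$, piecewise $C^2$ joint motion with the given initial data is produced by some input. The configuration then obeys (3).

For tracking, it suffices to treat one unit time interval and then repeat. Choose a continuous curve $\gamma$ in the tube that starts at the current configuration, and let $\varrho=\min[\varepsilon-\operatorname{dist}(\gamma,g_r)]>0$. Partition the interval so finely that, on each piece, both $\gamma$ and the flow of $X_0$ move by less than $\varrho/8$.

Suppose that a piece starts within $\varrho/2$ of $\gamma$. By Theorem 1 and Chow's theorem, some joint motion steers the driftless system to that point of $\gamma$, inside the ball of radius $\varrho/2$. Execute it so fast that the drift changes the path by less than $\varrho/8$, and then hold the joints. The distance to $\gamma$ stays below $3\varrho/4$ and ends below $\varrho/2$, so the construction continues on the next piece.

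Finally, approximate the joint rate in $L^1$ by a smooth rate with the correct initial value. Solutions of (3) depend continuously on the rate in $L^1$, so the motion stays in the tube.

For transfer, note that at zero momentum the joints form a mechanical system with a positive definite reduced inertia $M^*(q)$ and no potential. Following its current geodesic $q_0$ with a time law $s(t)$ requires the generalized force $\ddot s\,M^*q_0'$. The vector $M^*q_0'$ is bounded, so the system can be stopped with arbitrarily small torque. Chow's theorem then gives finitely many single-joint motions leading to $g_d$. Each is executed from rest to rest, slowly enough to respect $\bar u$. ∎

The controller applies the input that Proposition 5 provides for the current estimate and the measured state. Let $\hat g(t)$ be the configuration predicted by this plan. For tracking, the controller updates and replans at the first time when
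$$\operatorname{dist}(g,\hat g)=\tfrac12\big[\varepsilon-\operatorname{dist}(\hat g,g_r)\big].\tag{13}$$
For transfer, it executes the whole plan. It then sets $u=0$ if the system is at rest at $g_d$, and otherwise updates and replans.

**Theorem 2.** *Let the state be measured exactly, and let the true parameter and the initial estimate be arbitrary points of $\mathcal K$.*

*(a) From every initial state whose configuration is in the tube, and with any momentum, the tracking controller keeps the configuration in the tube for all $t\ge0$. Its torque is bounded on bounded time intervals.*

*(b) From every initial state of rest, the transfer controller brings the system to rest at $g_d$ in finite time, with $|u_j|\le\bar u$.*

*In both cases at most 65 updates occur.*

*Proof.* A locally bounded input gives locally bounded kinetic energy, so solutions cannot escape in finite time.

In (a), the triangle inequality keeps $g$ in the tube up to and including each event (13). A new plan therefore exists. In (b), an updated estimate reproduces the entire recorded motion, which began at rest. It therefore assigns zero momentum to the current state, and again a new plan exists.

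At each update, the actual state differs from the predicted one. If the old estimate belonged to $L(t)$, both motions would solve the same differential equation with the same input and initial state. This is impossible by uniqueness. The subspaces $L(t)$ are nested, so their dimension drops by at least one from each update to the next, starting from 87.

Moving mass located on a joint axis from one adjacent body to the other does not change the dynamics [20]. Each joint gives a three-dimensional space of such transfers. These spaces are independent, as is seen by examining bodies $0,1,\dots$ in turn. They have zero $\lambda$-component, so together with the true $\pi$ they span a 22-dimensional subspace of every $L(t)$.

There are thus at most $87-22=65$ updates. The last plan completes the task, since otherwise it would cause another update. ∎

### C. Robustness to Measurement Noise

Suppose now that the momentum is zero and that joint servos execute commanded rates exactly. The system is to visit arbitrary targets $g_1,g_2,\dots$, and each maneuver is normalized to unit duration. The attitude is measured at the start of each maneuver with error at most $\Delta$. The measured base rate $\omega^{\rm m}$ has an error of $L^2$ norm at most $\Delta$ on each maneuver. The bound $\Delta\in[0,1]$ is known.

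Maneuver $i$ steers the model $\hat\theta_i$ from the measured configuration to $g_i$. Its joint rate has $L^2$ norm within 1 of the infimum for that task. Define its residual by
$$\mathcal R_i(\theta')=\Big\|I(q,\theta')\,\omega^{\rm m}+\sum_jh_j(q,\theta')\dot q_j\Big\|_{L^2}.$$
Let $\ell(\theta')$ be a multiple of $\sum_l\operatorname{tr}\mathbf P_l'$, fixed by the kinematics, such that $\|I(q,\theta')\|\le\ell(\theta')$ on $\mathcal M$. Using only the inertial part of $\mathcal D$, set
$$\hat\theta_{i+1}=\operatorname*{arg\,min}\big\{\mathcal D(\theta'\|\hat\theta_i):\ \theta'\in\mathcal M,\ \mathcal R_i(\theta')\le\Delta\,\ell(\theta')\big\}.\tag{14}$$

**Theorem 3.** *For all $\theta,\hat\theta_1\in\mathcal M$ there is a constant $C$, independent of $\Delta$, the noise and the targets, with the following properties. Every maneuver has $\|\dot q\|_{L^2}\le C$. The distances $e_i$ by which the targets are missed satisfy*
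$$\sum_i\max\{e_i-C\Delta,\,0\}^2\le C .$$
*In particular, $\limsup_i e_i\le C\Delta$.*

*Proof.* The constraint set in (14) is convex, is relatively closed in $\mathcal M$, and contains $\theta$. Bregman's projection inequality [14] gives
$$\mathcal D(\theta\|\hat\theta_{i+1})+\mathcal D(\hat\theta_{i+1}\|\hat\theta_i)\le\mathcal D(\theta\|\hat\theta_i).$$
All estimates therefore lie in a compact set $S\subset\mathcal M$ that depends only on $\theta$ and $\hat\theta_1$. Strong convexity of the barrier on the convex hull of $S$ gives $\sum_i|\hat\theta_{i+1}-\hat\theta_i|^2\le C_1$.

Under the rank condition, there are controls from every point at which the end-point map is a submersion [21]. Following such a control by a path from Chow's theorem reaches any target and preserves this property. By the implicit function theorem, the least steering cost is locally bounded in the parameter and the two end points. By Theorem 1, this holds at *every* point of the compact set $S\times Q\times Q$. The joint rates, and hence the true base rates, are thus uniformly bounded in $L^2$.

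It follows that the $\mathcal R_i$ are uniformly Lipschitz. Therefore
$$\mathcal R_i(\hat\theta_i)\le C_2\big(\Delta+|\hat\theta_{i+1}-\hat\theta_i|\big).$$
Since $I^{-1}$ is bounded on $S$, the predicted base rate $\hat\omega$ satisfies $\|\omega-\hat\omega\|_{L^2}\le\Delta+C_3\mathcal R_i(\hat\theta_i)$. Bi-invariance of the distance gives $e_i\le\Delta+\|\omega-\hat\omega\|_{L^1}$. Combining these bounds and summing over $i$ proves the claim. ∎

## VI. Case Study

The arm simulated in [1] has Denavit–Hartenberg lengths $a_j=0$, twists $\pm\pi/2$ between consecutive joints, and offsets $d_3=d_5=1.15$ m. It satisfies Assumption 1. Theorems 1–3 therefore apply to it for every physically consistent base, set of links and grasped object. By Proposition 1, the rank condition also holds for any longer chain or tree that contains such an arm.

Physical consistency cannot be relaxed to $\mathbf P_l\succeq0$. Suppose that all the mass is concentrated in three noncollinear points, and let $y$ be the height above their plane. At zero momentum, $\langle x,\delta y\rangle=\langle y,\delta x\rangle=0$. The two coordinates in the plane span all functions on three points modulo constants, so $\delta y$ is constant. The normal to the plane therefore stays fixed in inertial space, however the joints move. Uncontrollable models thus lie on the boundary of $\mathcal M$, and the log-determinant barrier keeps the estimates away from them.

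The results have several limitations. Arms that contain no subchain satisfying Assumption 1 are not covered. The torque in Theorem 2(a) need not be uniformly bounded, and the joint rates need not converge. The count of 65 updates requires exact measurements. The plans are shown to exist, but their numerical computation is not addressed, and no simulation is reported.

## VII. Conclusions

Physical consistency is commonly imposed to keep an estimated inertia matrix invertible. For a free-floating SMS with an orthogonal seven-joint arm of nonzero upper-arm and forearm lengths, it also guarantees controllability of the attitude and joints, with no exceptional parameters. Certainty-equivalence control therefore remains well posed after total loss of base actuation. It succeeds after finitely many updates with exact measurements. With commanded joint rates and zero momentum, its asymptotic maneuver error is at most proportional to the measurement noise. Finding the least number of joints for which physical consistency alone ensures controllability is left open.
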